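# Conflict Selection Rules That Make Conflict Resolution Singly Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korovin, Tsiskaridze and Voronkov proved that their conflict resolution algorithm for non-strict linear inequalities over the rationals is correct and terminating. Their proof gives a doubly exponential bound on the number of conflicts. We introduce a randomised rule for selecting conflicts under which the same algorithm resolves $(n+\log m)^{O(n)}$ conflicts in expectation on $m$ inequalities in $n$ variables. The bound holds for all coefficients, variable orders, initial assignments and choices of values. A deterministic rule, which solves auxiliary linear programs, needs fewer than $2^n(n+1)!$ conflicts for every $m$. We show that $n^{\Omega(n)}$ conflicts are unavoidable on some systems of $n^{O(n)}$ inequalities when the order and the values are adversarial. We also show that, for a prescribed order and initial assignment, no choice of conflicts and values makes the algorithm polynomial.

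## 1 Introduction

In this paper we bound the length of runs of the *conflict resolution algorithm* CRA of Korovin, Tsiskaridze and Voronkov [11]. The algorithm repairs an assignment one variable at a time. When a lower bound on the current variable exceeds an upper bound, it adds the sum of the two inequalities to the system and returns to an earlier variable. Two choices are left open: which conflict to resolve, and which value to give to a variable.

The main theorem of [11] says that CRA is correct and terminating. Termination holds because the Fourier-Motzkin method generates every inequality that CRA can derive. For $m$ inequalities in $n$ variables, this gives the estimate $m^{O(2^n)}$. We know of no better published bound for CRA under any strategy. Other refinements of Fourier-Motzkin elimination have bounds of the form $m^{O(n)}$ [7, 9, 17].

We show that the choice of conflicts alone secures a much smaller bound.

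- Under our *activity rule*, CRA resolves $(n+\log m)^{O(n)}$ conflicts in expectation, even if an adversary chooses the values (Theorem 1). For fixed $n$ this is polylogarithmic in $m$. The rule looks only at the bounds on the current variable and costs about as much as sorting them.
- Under our *certificate rule*, which solves auxiliary linear programs, CRA resolves fewer than $2^n(n+1)!$ conflicts for every $m$ (Theorem 2).
- On some systems of $n^{O(n)}$ inequalities, with a prescribed order, zero initial assignment and adversarial values, every conflict selection needs $n^{\Omega(n)}$ conflicts (Theorem 3). On these systems both upper bounds are attained up to a constant factor in the exponent.
- On some systems of $O(n)$ inequalities, with a prescribed order and zero initial assignment, every choice of conflicts *and* values needs $2^{\Omega(\sqrt n)}$ conflicts (Theorem 4).

These are results about CRA. They do not improve the complexity of linear programming itself.

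Section 2 fixes notation and Section 3 recalls the algorithm. In Section 4 we show that long parts of a run are governed by a few pairs of inequalities. Sections 5 and 6 analyse the two rules, and Section 7 proves the lower bounds. Section 8 discusses related work and the origins of the techniques.

## 2 Preliminaries

We use the notation of [11]. The variables $x_1\prec\dots\prec x_n$ range over $\mathbb Q$. A *constraint* is a non-strict linear inequality with rational coefficients, and a *system* is a finite set of constraints. The input system has $m$ constraints, and we assume $m,n\ge2$.

The *level* of a constraint is the index of its greatest variable. A constraint without variables has level $0$ and is identified with $\top$ or $\bot$. A constraint of level $k\geq 1$ is scaled to be either a *lower bound* $x_k+p\ge0$ or an *upper bound* $-x_k+q\ge0$. We write $S_{=k}$, $S_{<k}$ and $S_{\le k}$ for the parts of a system $S$ of the indicated levels.

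A *$k$-pair* consists of a lower bound $x_k+p\ge0$ and an upper bound $-x_k+q\ge0$ in $S_{=k}$. Its *resolvent* is $p+q\ge0$. Under an assignment $\sigma$, the two bounds have the *values* $-p\sigma$ and $q\sigma$. The pair is a *$k$-conflict* if $-p\sigma>q\sigma$, that is, if $\sigma$ violates the resolvent. We write $\sigma^v_{x_k}$ for $\sigma$ with the value of $x_k$ replaced by $v$. The interval of all $v$ such that $\sigma^v_{x_k}\models S_{=k}$ is denoted by $I(S,\sigma,k)$.

We need three classical facts; for the last two see [15].

**(F1)** *Fourier-Motzkin elimination.* The system $S_{<k}$, together with the resolvents of all $k$-pairs, defines the projection of the solution set of $S_{\le k}$ onto $x_1,\dots,x_{k-1}$.

**(F2)** *Helly's theorem.* A finite unsatisfiable set of strict or non-strict linear inequalities in $d$ variables has an unsatisfiable subset with at most $d+1$ members.

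**(F3)** *Counting cells.* Given $N$ constraints in $d$ variables, at most $(N+1)^d$ subsets occur as the set of constraints violated by an assignment. This is the bound on the number of open cells of a hyperplane arrangement, applied after relaxing all constraints by a sufficiently small amount.

## 3 The Conflict Resolution Algorithm

**Algorithm 1** (CRA [11]). The input is a system $S$ and an initial assignment $\sigma$.

1. If $\bot\in S$, answer "unsatisfiable". Otherwise set $k:=1$.
2. Increase $k$ as long as $k\le n$ and $\sigma\models S_{=k}$. If $k>n$, return $\sigma$.
3. As long as there is a $k$-conflict, *select one*, add its resolvent to $S$, and set $k$ to the level of the resolvent. If this level is $0$, answer "unsatisfiable".
4. *Select a value* $v\in I(S,\sigma,k)$. Set $\sigma:=\sigma^v_{x_k}$ and $k:=k+1$, and go to step 2.

An addition in step 3 is a *CR-inference*. We call it a *$k$-step* if it resolves a $k$-conflict. An update in step 4 is an *AR-inference*. At most $n$ AR-inferences occur in succession, so we count only CR-inferences.

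A *value selection* may depend on the input and on the whole past of the run, including past random choices.

**Lemma 1** ([11, Theorem 1 and Lemmas 1, 6 and 7]). *Every run of CRA terminates with a correct answer. At a $k$-step, $\sigma\models S_{<k}$. In particular, no previously resolved $k$-pair is then a conflict. Immediately before an AR-inference at level $k$, $\sigma$ violates a constraint of level $k$.* ❏

The implementation in [11] selects a conflict of *maximal overlap*, formed by a greatest lower bound and a least upper bound. This rule can be slow even in three variables.

*Example 1.* Take the constraints $x_2\le0$, $x_3\ge0$ and
$$x_3\le x_2-3^{-i}(i+1-x_1)\qquad(0\le i<N).$$
Start from the zero assignment and always select the left endpoint of the interval. At $(i,0,0)$, with $i<N$, the least upper bound on $x_3$ is the one with index $i$. Maximal overlap therefore derives $x_2\ge3^{-i}(i+1-x_1)$ and then $x_1\ge i+1$, after which the assignment becomes $(i+1,0,0)$. The run makes $2N$ CR-inferences. With the same value selection, the activity rule makes $(\log N)^{O(1)}$ in expectation by Theorem 1 below. ❏

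## 4 Epochs and Certificates

Let $0\le k\le n$. Cut a run at all CR-inferences of levels greater than $k$. We call the pieces between the cuts *$k$-epochs*. Every constraint added during a $k$-epoch has level less than $k$ and follows from $S_{\le k}$. Hence *neither $S_{=k}$ nor the solution set of $S_{\le k}$ changes during a $k$-epoch*.

The *$j$-prefix* of $\sigma$ is $(x_1\sigma,\dots,x_j\sigma)$. It is *$k$-extendable* if some solution of $S_{\le k}$ has the same $j$-prefix. The *$k$-depth* of the current state is the least $j<k$ whose $j$-prefix is not $k$-extendable, or $k$ if there is no such $j$. For $k\ge1$, depth $0$ means that $S_{\le k}$ is unsatisfiable.

**Lemma 2.** *If $j\le k$ and the $j$-prefix is $k$-extendable, then this prefix stays unchanged until the end of the $k$-epoch. Thus the $k$-depth never decreases within a $k$-epoch. Once it equals $k$, the epoch contains no further CR-inference.*

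*Proof.* Let $\tau$ be a solution of $S_{\le k}$ with the given prefix. It remains a solution throughout the epoch. At the first AR-inference at a level $i\le j$, the assignment $\sigma$ would violate a constraint of level $i$. This is impossible, because $\sigma$ still agrees with $\tau$ on all variables of that constraint.

The last claim is trivial for $k=0$. For $k\ge1$, apply the first claim with $j=k-1$. A further CR-inference in the epoch would produce a constraint of level at most $k-1$ that is violated by $\sigma$ and satisfied by $\tau$. ❏

Both upper bounds rest on the next lemma.

**Lemma 3.** *Suppose that the $k$-depth is $j<k$ at some moment. There is a set $V$ of at most $2(k-j)$ $k$-pairs with the following property: from this moment on, as long as the $k$-epoch lasts and the depth remains $j$, at every $k$-step some pair of $V$ is a conflict. If $j=0$, then $k$ pairs suffice.*

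*Proof.* Let $A$ be the current $S_{<k}$, and let $R$ be the set of resolvents of all $k$-pairs. By Lemma 1, $\sigma\models A$ at every later $k$-step. It is therefore enough to find a small subset of $A\cup R$ that $\sigma$ violates whenever the depth is $j$. For each resolvent in this subset, we put one pair producing it into $V$.

If $j=0$, then by (F1) the system $A\cup R$ in $k-1$ variables is unsatisfiable. By (F2) it has an unsatisfiable subset of size at most $k$.

Let $j\ge1$. By Lemma 2 the values of $x_1,\dots,x_{j-1}$ are fixed for the rest of the epoch. Substitute them into $A\cup R$. The result is a satisfiable system in the $k-j$ variables $x_j,\dots,x_{k-1}$. The values of $x_j$ in its solutions form a closed interval $[\alpha,\beta]$, possibly unbounded. By (F1), $x_j\sigma\notin[\alpha,\beta]$ while the depth is $j$.

If $\alpha$ is finite, adding $x_j<\alpha$ makes the system unsatisfiable, and every unsatisfiable subset contains the added inequality. By (F2), at most $k-j$ members of $A\cup R$ imply $x_j\ge\alpha$ after the substitution. Likewise, if $\beta$ is finite, at most $k-j$ members imply $x_j\le\beta$. The union of these sets is the required subset. ❏

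We call such a set $V$ a *certificate*.

**Lemma 4.** *For every $k$-epoch with $k\ge1$ there is a set of at most $k^2$ $k$-pairs which contains a conflict at every $k$-step of the epoch.*

*Proof.* If the depth is $0$, it remains $0$ throughout the epoch, and one certificate of size at most $k$ suffices. Otherwise take one certificate for each depth $j<k$ that occurs, at its first occurrence. Their union has at most $\sum_{j=1}^{k-1}2(k-j)\le k^2$ pairs. By Lemma 2 there are no $k$-steps at depth $k$. ❏

The set in Lemma 4 depends on how the run unfolds. This causes no difficulty, since we use it only in an argument that applies to each run separately.

## 5 The Activity Rule

In this section we exploit certificates without computing them. Each constraint $c$ has an *activity* $a(c)$, initially $1$. At a $k$-step, let $\mu$ be the probability distribution on $S_{=k}$ proportional to the activities. Let $W(v)$ be the set of constraints in $S_{=k}$ violated by $\sigma^v_{x_k}$.

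**Algorithm 2** (the activity rule at a $k$-step).

1. Draw a $k$-conflict $(c,c')$ with probability proportional to $a(c)\,a(c')$, and add its resolvent.
2. Find $v\in\mathbb Q$ minimising $\mu(W(v))$. If $\mu(W(v))<1/(4k^2)$, double the activity of every constraint in $W(v)$.
3. Set the activities of all constraints of levels less than $k$ to $1$.

The number $v$ serves only to update activities and is not assigned to $x_k$.

**Theorem 1.** *There is an absolute constant $\kappa$ such that the following holds for every system of $m$ constraints in $n$ variables, every variable order, every initial assignment and every value selection. CRA with the activity rule always terminates with a correct answer. For each $0<\delta<1$, with probability at least $1-\delta$ it makes fewer than*
$$\bigl(n+1+\lceil\ln(m/\delta)\rceil\bigr)^{\kappa n}$$
*CR-inferences. The expected number of CR-inferences is $(n+\log m)^{O(n)}$. Apart from value selection, the expected number of arithmetic operations, comparisons and random draws is $m\,(n+\log m)^{O(n)}$.*

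We first prove three lemmas about a single $k$-epoch. Put $s=|S_{=k}|$ and $\varepsilon=1/(4k^2)$. All activities at level $k$ equal $1$ when the epoch begins. Call a $k$-step *light* if it doubles activities and *heavy* otherwise. Which case occurs is determined before the draw.

**Lemma 5.** *A $k$-epoch with $s\geq 1$ has at most $11k^2\ln s$ light $k$-steps.*

*Proof.* The pairs from Lemma 4 involve at most $2k^2$ constraints. No value of $x_k$ satisfies both members of a conflict. Hence every light step doubles the activity of at least one of these constraints. After $D$ light steps, one of them has activity at least $2^{D/(2k^2)}$.

Each light step multiplies the total activity at level $k$ by less than $1+\varepsilon$. Therefore
$$2^{D/(2k^2)}\le s\exp\bigl(D/(4k^2)\bigr).$$
The claim follows from $\frac12\ln2-\frac14>\frac1{11}$. ❏

Let $\nu=\mu\times\mu$ be the product distribution on $S_{=k}\times S_{=k}$.

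**Lemma 6.** *At a heavy $k$-step, the set $C$ of $k$-conflicts satisfies $\nu(C)\ge\varepsilon^2/4$.*

*Proof.* We have $\mu(W(v))\ge\varepsilon$ for every $v$. Taking $v$ below the values of all bounds shows that the lower bounds have measure at least $\varepsilon$.

Now let $v$ be the greatest value of a lower bound such that the lower bounds of value at least $v$ have measure at least $\varepsilon/2$. Those of value greater than $v$ have measure less than $\varepsilon/2$. The rest of $W(v)$ consists of the upper bounds of value less than $v$, so these have measure greater than $\varepsilon/2$. Each of them conflicts with each lower bound of value at least $v$. ❏

The light $k$-steps divide the heavy $k$-steps of an epoch into maximal non-empty groups, which we call *streaks*. The distribution $\nu$ is constant during a streak.

**Lemma 7.** *Let $0<\beta<1$. Conditionally on the run before the first draw of a streak, with probability at least $1-\beta$ the streak has at most*
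$$4096\,k^8\bigl(1+4k\ln s+2\ln(1/\beta)\bigr)$$
*steps.*

*Proof.* Let $\mathcal F$ be the family of sets that occur as the set of all $k$-conflicts under some assignment. It depends only on $S_{=k}$. There are at most $s^2/4$ pairs, so (F3) gives $|\mathcal F|\le s^{2k}$.

Let $C_t\in\mathcal F$ be the set of conflicts at the $t$-th step of the streak, and let $\omega_t\in C_t$ be the pair drawn. For $F\in\mathcal F$ define
$$X_t(F)=\begin{cases}\exp\Bigl(\sum_{i\le t}\nu(F\cap C_i)\Bigr)&\text{if }\omega_1,\dots,\omega_t\notin F,\\[2pt]0&\text{otherwise.}\end{cases}$$
After the streak ends, keep $X_t(F)$ constant.

Condition on everything before the $t$-th draw, and put $\theta=\nu(F\cap C_t)$. The probability of $\omega_t\in F$ is $\theta/\nu(C_t)\ge\theta$. Since $(1-\theta)e^\theta\le1$, the conditional expectation of $X_t(F)$ is at most $X_{t-1}(F)$. Thus $Z_t=\sum_{F\in\mathcal F}X_t(F)$ is a non-negative supermartingale with $Z_0\le s^{2k}$. By the maximal inequality for non-negative supermartingales, with probability at least $1-\beta$ we have $Z_t\le s^{2k}/\beta$ for all $t$.

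Assume this event, and put $\Lambda=2k\ln s+\ln(1/\beta)$. By Lemma 1, $C_t$ contains none of $\omega_1,\dots,\omega_{t-1}$. From $X_{t-1}(C_t)\le Z_{t-1}$ we obtain
$$\sum_{i<t}\nu(C_t\cap C_i)\le\Lambda .$$

Let $L$ be the length of the streak, and let $f$ be the sum of the indicator functions of $C_1,\dots,C_L$. Lemma 6 and the Cauchy-Schwarz inequality give
$$\Bigl(\frac{\varepsilon^2L}{4}\Bigr)^2\le(\mathbb E_\nu f)^2\le\mathbb E_\nu f^2=\sum_t\nu(C_t)+2\sum_t\sum_{i<t}\nu(C_t\cap C_i)\le L(1+2\Lambda).$$
Hence $L\le16\varepsilon^{-4}(1+2\Lambda)$, which is the stated bound. ❏

*Proof of Theorem 1.* The rule always selects a conflict, so termination and correctness follow from Lemma 1. Let $T$ be the number of CR-inferences. For a positive integer $\kappa$ to be fixed below, put
$$\lambda=n+1+\lceil\ln(m/\delta)\rceil,\qquad B=\lambda^{\kappa n},\qquad \ell=\ln\frac{m+B}{\delta}.$$
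Order the streaks of all levels by their starting times, and apply Lemma 7 with $\beta=\delta/B$ to the first $B$ of them. With probability at least $1-\delta$, all of these obey its bound. We show that in this case $T<B$.

Suppose that $T\ge B$, and truncate the run after $B$ CR-inferences. Throughout the truncated run, $|S|\le m+B$. By Lemma 5, each $k$-epoch has at most $11n^2\ell$ light $k$-steps, and hence at most $11n^2\ell+1$ streaks at level $k$. Each streak has $O(n^9\ell)$ steps. Thus every $k$-epoch of the truncated run has at most $g$ $k$-steps, where $g+1\le c_0n^{11}\ell^2$ for an absolute constant $c_0$.

Since $\ell\le\lambda+\kappa n\ln\lambda\le2\kappa\lambda^2$, we have
$$g+1\le4c_0\kappa^2\lambda^{15}\le\lambda^\kappa ,$$
provided that $\kappa$ is chosen with $\kappa\geq 15$ and $2^{\kappa-15}\ge4c_0\kappa^2$.

Let $N_k$ count the CR-inferences of levels at least $k$ in the truncated run. There are at most $N_{k+1}+1$ $k$-epochs, so
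$$N_k+1\le(g+1)(N_{k+1}+1).$$
Since $N_{n+1}=0$, we get $B=N_1<(g+1)^n\le B$, a contradiction.

For the expectations, put $\lambda_0=n+1+\lceil\ln m\rceil$ and use the tail bound with $\delta=e^{-t}$ for $t=1,2,\dots$. For $r\in\{1,2,3\}$ we obtain
$$\mathbb E\,T^r\le\sum_{t\ge1}e^{1-t}(\lambda_0+t)^{r\kappa n}\le\lambda_0^{r\kappa n}\sum_{t\ge1}e^{1-t}(1+t)^{r\kappa n}\le e^3\lambda_0^{r\kappa n}(r\kappa n)!=\lambda_0^{O(n)}.$$

Finally, evaluating the constraints between two CR-inferences takes $O(n|S|)$ operations. After sorting the bounds by value, the upper bounds conflicting with a given lower bound form an initial segment. Prefix sums of activities then give both the draw and the minimising $v$ in linear time. The total cost is therefore
$$O\bigl((T+1)(m+T)(n+\log(m+T))\bigr)=O\bigl(m\lambda_0(T+1)^3\bigr),$$
whose expectation is $m\lambda_0^{O(n)}$. ❏

## 6 The Certificate Rule

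The dependence on $m$ disappears if certificates are computed. At the first $k$-step with a given depth in a given $k$-epoch, the *certificate rule* computes a set $V$ as in Lemma 3. It selects its $k$-conflicts from $V$ until the depth increases or the epoch ends. Finding $V$ requires solving linear programs, so the purpose of this rule is to show how much conflict selection can achieve.

**Theorem 2.** *For every system in $n$ variables, every variable order, every initial assignment and every value selection, CRA with the certificate rule makes fewer than $2^n(n+1)!$ CR-inferences.*

*Proof.* Put $F_d=2^d(d+1)!$. We prove the following by induction on $d$, for all $k\ge d$: if the $k$-depth is at least $k-d$, then the rest of the $k$-epoch contains fewer than $F_d$ CR-inferences. The theorem is the case $k=d=n$, and the case $d=0$ is part of Lemma 2.

Let $d\ge1$ and $j=k-d$. While the $k$-depth equals $j$, there are at most $2d$ $k$-steps, because each pair of the certificate is resolved at most once. These steps divide this period into at most $2d+1$ pieces, each contained in a $(k-1)$-epoch.

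A $k$-extendable prefix is also $(k-1)$-extendable. So in each piece the $(k-1)$-depth is at least $j=(k-1)-(d-1)$, and by induction the piece contains at most $F_{d-1}-1$ CR-inferences. The same bound applies to the part of the $k$-epoch in which the depth exceeds $j$. The total is at most
$$2d+(2d+2)(F_{d-1}-1)<F_d .$$
❏

## 7 Lower Bounds

In both constructions below, the smallest variables act as the *registers* of a counter. Constraints on the registers are hidden behind greater variables, and the variable order determines when CRA discovers them.

### 7.1 Adversarial Values

**Theorem 3.** *For every $n\ge4$ there are a satisfiable system with $n$ variables and $n^{O(n)}$ constraints, a variable order and a value selection with the following property. Started from the zero assignment, CRA makes at least $(n/4)^{\lfloor n/4\rfloor}$ CR-inferences, however conflicts are selected.*

For these systems $\log m=O(n\log n)$, so Theorems 1 and 2 both give $2^{O(n\log n)}$.

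*Proof.* Let $K=\lfloor n/4\rfloor$ and $b=n+1-3K$, so that $b-1\ge n/4$. The $n$ variables, in increasing order, are
$$r_1,s_1,\ \dots,\ r_K,s_K,\quad y_1,\dots,y_{b-1},\quad z_K,\dots,z_1 .$$
All but the $z_j$ are registers. Put $r_0=s_0=0$, $\Gamma=b^{2K}$ and $\eta=1/(4b^2)$. We write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

*The points.* For an integer $0\le t<b^K$ let $t_j=\lfloor t/b^{K-j}\rfloor$. Then $d_j(t)=t_j-bt_{j-1}$ is the $j$-th most significant of the $K$ digits of $t$ in base $b$. Define an assignment $P_t$ to the registers by
$$r_j=t_j,\qquad s_j=\Gamma t_j+t_j^2,\qquad y_i=2t+\sum_{j=1}^K\eta^j\,[i\le d_j(t)].$$
In particular, $P_0$ is zero.

*The constraints.* Give each register $v$ a *parent* $a$ and a *factor* $g$. The pair $(a,g)$ is $(r_{j-1},b)$ for $r_j$, $(r_j,\Gamma)$ for $s_j$, and $(r_K,2)$ for $y_i$. The system contains the constraints
$$ga\le v\le ga+g-1, \tag{1}$$
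which hold at every $P_t$.

Let $1\le j\le K$ and $0\le u<b^{j-1}$, and let $u_1,\dots,u_{j-1}$ be the base-$b$ digits of the integer $u$, most significant first. Define the linear polynomials $w_{j,u,0}=1$ and
$$w_{j,u,i}=\eta^{-j}\Bigl(y_i-2r_K-\sum_{l<j}\eta^l\,[i\le u_l]\Bigr)\qquad(1\le i<b),$$
$$\pi_{j,u}=s_{j-1}-\Gamma r_{j-1}-2u\,r_{j-1}+u^2 .$$
For all such $j,u$ and all $1\le i<b$, the system also contains
$$w_{j,u,i}\le\frac{r_j-bu}{i}+2\eta+M\pi_{j,u}, \tag{2}$$
$$0\le z_j\le h_{j,u,i},\qquad\text{where } h_{j,u,i}=w_{j,u,i}-w_{j,u,i-1}+2\eta+M\pi_{j,u}. \tag{3}$$
There are $O(b^K+n)=n^{O(n)}$ constraints in all.

At $P_t$ we have $\pi_{j,u}=(t_{j-1}-u)^2$. Choose the constant $M$ so large that (2) and $h_{j,u,i}\ge0$ hold at $P_t$ whenever $t_{j-1}\ne u$. If $t_{j-1}=u$, then at $P_t$ we have $\pi_{j,u}=0$, $r_j-bu=d_j(t)$ and
$$0\le w_{j,u,i}-[i\le d_j(t)]\le2\eta\qquad(0\le i<b).$$
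Consequently (2) holds at every $P_t$, and
$$h_{j,u,i}<0\text{ at }P_t\quad\Longleftrightarrow\quad t_j=bu+i-1. \tag{4}$$
In particular, $P_{b^K-1}$ with all $z_j=0$ is a solution of the system. Let $H_t$ consist of the constraints $h_{j,u,i}\ge0$ with $bu+i\le t_j$. Then $H_0$ is empty, and $P_t\models H_t$ by (4).

*The values.* After $t$ CR-inferences at the levels of the $z_j$, select for a register its value in $P_t$ whenever this value is permitted. In all other cases select the left endpoint.

*The run.* We show by induction on $t$ that, after exactly $t$ such inferences, the run reaches the level of $z_K$ in the following state. The registers equal $P_t$, all $z_j$ are zero, and the constraints on the registers are equivalent to (1), (2) and $H_t$. This is clear for $t=0$. No resolvent contains any $z_j$, so the constraints at those levels never change.

Let $t<b^K-1$, and let $j$ be greatest with $d_j(t)<b-1$. Put $u=t_{j-1}$ and $i=d_j(t)+1$. By (4), the run passes $z_K,\dots,z_{j+1}$ and finds exactly one conflict at $z_j$. Its resolvent is $h_{j,u,i}\ge0$, and adding it to $H_t$ gives $H_{t+1}$. Until the run next reaches $z_K$, it works on a system of register constraints that has the solution $P_{t+1}$. By Lemma 1 it does reach $z_K$.

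The points $P_t$ and $P_{t+1}$ agree on the registers before $r_j$. By Lemma 2 these registers keep their values, so $\pi_{j,u}$ stays zero. The constraints $h_{j,u,1}\ge0,\dots,h_{j,u,i}\ge0$ belong to $H_{t+1}$. If $r_j$ also kept its value, then together with (2) they would give
$$1-2\eta i\le w_{j,u,i}\le1-\frac1i+2\eta .$$
This is impossible, since $2\eta i(i+1)<1$. Hence $r_j$ is updated, and its first update gives it the value $t_j+1$.

Before this update, $r_l\le t_l$ holds at all times for every $l\ge j$. Indeed, it holds at $P_t$, and each AR-inference preserves it by (1), because $t_l=bt_{l-1}+b-1$ for $l>j$. Every register $v$ after $r_j$ has a parent $r_l$ with $l\ge j$. By (1), its value at the time of the update is therefore at most $gt_l+g-1$.

In $P_{t+1}$ this parent has the value $t_l+1$. Suppose that the run arrives at $v$ with all earlier registers equal to their values in $P_{t+1}$. Then the old value of $v$ violates (1). There is no conflict, because $P_{t+1}$ is a solution. So $v$ receives its value in $P_{t+1}$. Applying this to the registers in order completes the induction.

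The run thus contains at least $b^K-1\ge(b-1)^K\ge(n/4)^K$ CR-inferences. ❏

### 7.2 Arbitrary Strategies

The next family is small, and choosing values well does not help on it.

**Theorem 4.** *For every $d\ge1$ there are a variable order and a satisfiable system with $n=d^2+2d$ variables, at most $3n$ constraints, and integer coefficients of absolute value at most $2$, on which every run of CRA from the zero assignment makes at least $2^d-1$ CR-inferences.*

*Proof.* The registers are $x_1\prec\dots\prec x_d$, with the constraints $0\le x_i\le1$. They are followed by blocks $d,d-1,\dots,1$, in this order. Block $j$ has variables $y_{j,i,e}$ for $1\le i\le j$ and $e\in\{0,1\}$, ordered by increasing $i$. With the constants $y_{j,0,e}=e$, its constraints are
$$y_{j,i,e}\le y_{j,i-1,e}+x_i,\qquad y_{j,i,e}\le y_{j,i-1,1-e}+1-x_i,\qquad y_{j,j,0}\ge1 .$$
There are $2d^2+5d\le3n$ constraints. A solution is given by $x=(1,0,\dots,0)$ and $y_{j,i,e}=1-e$ for $i\geq 1$.

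For $\tau\in\{0,1\}^j$, let $\Delta_{\tau,i}$ be the sum over $i<l\le j$ of $x_l$ if $\tau_l=0$, and of $1-x_l$ if $\tau_l=1$. If $\tau$ has even parity, let $C_\tau$ be the constraint $\Delta_{\tau,0}\ge1$. It has level $j$, and a Boolean vector violates it exactly when the vector begins with $\tau$.

By induction on derivations, every upper bound in block $j$ is an input constraint, and every lower bound has the form
$$y_{j,i,e}+\Delta_{\tau,i}\ge1,\qquad e\equiv\tau_{i+1}+\dots+\tau_j\pmod2 .$$
A resolvent leaving the block has this form with $i=0$. For $e=1$ it holds whenever the registers lie in $[0,1]$, so it cannot come from a conflict. Thus the only register constraints that block $j$ can produce are the $C_\tau$ with $\tau$ of length $j$. The same chains of additions show that the block implies all these $C_\tau$.

Suppose that the run has just passed level $d$ with the registers at a Boolean vector $\xi$. Let $\rho_l=(\xi_1+\dots+\xi_l)\bmod2$. Assume that some $\rho_l$ is zero, and let $j$ be the greatest such index.

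The blocks $l>j$ cannot produce a register constraint, since $\xi$ satisfies all their $C_\tau$. The run cannot pass block $j$ with these register values, since they violate $C_\tau$ for $\tau=(\xi_1,\dots,\xi_j)$. By Lemma 1, the run must therefore derive a register constraint, and the next one is this $C_\tau$.

Every other even vector of length $j$ differs from $\tau$ within the first $j-1$ positions. Its constraint therefore permits all $x_j\in[0,1]$. So there is no conflict at level $j$, and the interval for $x_j$ is the single point $1-\xi_j$.

Flipping $x_j$ changes $\rho_j,\dots,\rho_d$ from $0,1,\dots,1$ to $1,0,\dots,0$. It thus increases the binary number $\rho_1\cdots\rho_d$ by one. Each constraint $C_{\tau'}$ of level $l$ derived so far was followed at once by an increase of the number $\rho_1\cdots\rho_l$, which never decreases. The new vector therefore does not begin with $\tau'$, and it satisfies $C_{\tau'}$. Hence the run passes the remaining registers without changing them.

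Initially $\rho_1\cdots\rho_d$ is zero, so this happens $2^d-1$ times. ❏

Translating the variables transfers both lower bounds to any other initial assignment fixed in advance, with different constant terms. The theorems do not cover orders or initial assignments chosen after inspecting the system.

## 8 Related Work

The algorithm and Lemma 1 are from [11]. Heuristics for CRA are evaluated experimentally in [12]. For the related bound propagation method of Korovin and Voronkov [13], Cheung [5] proves that the worst-case running time is exponential in the number of variables.

The closest upper bounds that we know concern other algorithms. FMplex [17] combines elimination with case splitting and constructs $O(nm^{n+1})$ constraints. Fourier-Motzkin elimination with complete removal of redundant constraints is also singly exponential [7, 9]. These methods can compute projections, whereas CRA only decides satisfiability and finds a solution. For that task, Theorem 1 replaces $m$ in the base of the bound on derived constraints by $n+\log m$, with no case splitting or redundancy test. Linear programming itself is polynomial [8], and recent work reports strongly polynomial algorithms; see [14] and its references.

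Doubling the weights of a light set of violated constraints is Clarkson's idea [6], and Lemma 5 is his argument. His algorithm solves a sampled subproblem in each round. CRA instead adds one violated resolvent at a time, and our rule has no control over the next assignment. Lemmas 2–4 show that a small set meeting all conflict sets exists nevertheless, even when the system is satisfiable. This makes an epoch an instance of online hitting set, equivalently online set cover [1]. Lemma 7 is close in spirit to learning from random counterexamples [2], particularly Bhatia's analysis of arbitrary consistent learners [3]. The term *activity* comes from SAT solvers descended from Chaff [16].

The registers in Theorem 4 follow a Gray code, as the simplex method does on the cubes of Klee and Minty [10]. The blocks use the familiar layered graph for parity, which also underlies the formulation of Carr and Konjevod [4].

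## 9 Conclusions

We have strengthened the termination theorem for conflict resolution to a singly exponential bound by specifying only how conflicts are selected. A local randomised rule gives $(n+\log m)^{O(n)}$ CR-inferences in expectation. When the order, the initial assignment and the values are adversarial, the best worst-case bound in terms of $n$ alone is $2^{\Theta(n\log n)}$. With a prescribed order and initial assignment, no strategy is polynomial. It remains open whether choosing the order after inspecting the system can make CRA polynomial, and we have not evaluated the activity rule experimentally.

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2):361–370, 2009.
2. D. Angluin and T. Dohrn. The power of random counterexamples. In *ALT 2017*, 2017.
3. J. Bhatia. Simple and fast algorithms for interactive machine learning with random counter-examples. arXiv:1810.00506, 2018.
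4. R.D. Carr and G. Konjevod. Polyhedral combinatorics. In *Tutorials on Emerging Methodologies and Applications in Operations Research*. Springer, 2005.
5. K.K.H. Cheung. Bound propagation for linear inequalities revisited. Optimization Online, 2020.
6. K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499, 1995.
7. R.-J. Jing, M. Moreno Maza, and D. Talaashrafi. Complexity estimates for Fourier-Motzkin elimination. arXiv:1811.01510, 2018.
8. L.G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Math. Dokl.*, 20:191–194, 1979.
9. S. Khanna. Accelerating Fourier–Motzkin elimination: redundancy removal and the choice of variable elimination order. arXiv:2609.07960, 2026.
10. V. Klee and G.J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.
11. K. Korovin, N. Tsiskaridze, and A. Voronkov. Conflict resolution. In *CP 2009*, volume 5732 of *LNCS*, pages 509–523. Springer, 2009.
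12. K. Korovin, N. Tsiskaridze, and A. Voronkov. Implementing conflict resolution. In *PSI 2011*, *LNCS*. Springer, 2012.
13. K. Korovin and A. Voronkov. Solving systems of linear inequalities by bound propagation. In *CADE-23*, volume 6803 of *LNCS*, pages 369–383. Springer, 2011.
14. Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
15. J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.
16. M.W. Moskewicz, C.F. Madigan, Y. Zhao, L. Zhang, and S. Malik. Chaff: engineering an efficient SAT solver. In *DAC 2001*, pages 530–535, 2001.
17. V. Promies, J. Nalbach, E. Ábrahám, and P. Kobialka. FMplex: exploring a bridge between Fourier-Motzkin and simplex. arXiv:2309.03138.
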